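\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathsf{R}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The Capacity of Multi-Message Private Computation with Many Servers and Generic Coefficients When $P$ Divides $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-message private computation (MM-PC), $N$ non-colluding servers store the same $K$ files, and a user retrieves $P$ out of $M$ given linear combinations of the files without telling any server which ones. The capacity is at most that of multi-message private information retrieval with $K$ files, and Gholami \emph{et al.} determined it within a factor of $2$. We show that this upper bound is attained when $P$ divides $K$, $N\ge P\binom{M}{K-P}$, and the coefficients satisfy an explicit general-position condition. The capacity is then $(1-1/N)/(1-N^{-K/P})$. The condition holds over every field for $K$ files and their sum, and with high probability for random coefficients over a field of large extension degree. For random coefficients over other fields, the same value is reached as the field size grows. The scheme aligns interference over the prime subfield and has vanishing error probability. For arbitrary coefficients and fixed $M$, $K$, $P$, we also show that the capacity exceeds $1-1/N$ by a term of exact order $N^{-\lfloor K/P\rfloor}$.
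\end{abstract}

\section{Introduction}

Private information retrieval (PIR) asks how much a user must download from $N$ non-colluding servers, each holding the same $K$ files, to obtain one file while hiding its index. Sun and Jafar~\cite{SJpir} proved that the best ratio of desired to downloaded symbols is $\frac{1-1/N}{1-N^{-K}}$. The rate $1-1/N$ is available for any number of files~\cite{Shah}, so a capacity result in this area amounts to finding the gain over $1-1/N$.

In \textbf{private computation (PC)}~\cite{SJpc,MM}, the user wants one of $M$ given linear combinations of the files, which are called messages. The capacity equals that of PIR for every $M$~\cite{SJpc}. Hiding the demand among additional dependent messages therefore costs nothing.

In \textbf{multi-message PIR (MM-PIR)}, the user wants $P$ of the files. Banawan and Ulukus~\cite{BU} found the capacity for $P\ge K/2$ and for $P\mid K$. In the second case it is $\frac{1-1/N}{1-N^{-K/P}}$. Later work reduced the subpacketization, improved some of the remaining rates~\cite{WHS1,WHS2,HWS}, and treated restricted families of demands~\cite{IH}. These schemes assume independent messages.

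Gholami \emph{et al.}~\cite{G} combined the two models into \textbf{multi-message private computation (MM-PC)}, where the user wants $P$ of the $M$ linear combinations. They showed that a baseline built from~\cite{SJpc} and~\cite{BU} is within a factor of $2$ of the MM-PIR converse for $K$ files. They also gave a scheme that improves on the baseline for many parameters, and stated the expectation that the rate should be insensitive to $M$. The related scheme of~\cite{Zhu} has rate $1-1/N$ in this setting. We know of no published scheme that meets the converse when $2\le P<K$ and the messages have dependencies other than repetitions.

\paragraph*{Contributions}
We close this gap when $P\mid K$, $N\ge P\binom{M}{K-P}$, and the coefficients are in general position in the sense of Definition~\ref{def:sep}. In this regime the dependent messages cost nothing, just as in PC (Theorem~\ref{thm:exact}). The result covers almost all coefficient choices over fields of large extension degree, and it holds in the limit for almost all choices over any large field (Theorem~\ref{thm:random}). With no assumption on the coefficients or on divisibility, we determine the order in $N$ of the gain over $1-1/N$ (Theorem~\ref{thm:all}).

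We do not use the index and sign assignments of~\cite{SJpc,G}. Each server sees independent uniform queries, some of which involve only a few messages. Because the messages are dependent, aligning the interference would force some of these queries to be repeated across servers. We remove this waste by letting each repeated query carry a second interference term, and a counting identity shows that exactly the right number of such terms is available. Answers are taken in the prime subfield so that the resulting equations are independent.

Several ingredients come from earlier work. The numbers of sparse queries are the stage numbers of~\cite{BU}, whose recursion also appears in~\cite{G}. Decoding from differences of uniform queries follows~\cite{Shah}, and saving download through empty queries follows~\cite{TSC,WHS1,WHS2}. Subfield symbols were used for code repair in~\cite{GW} and for single-server PIR in~\cite{LJ}. Separating signals whose coefficients are independent over a prime field or over the rationals is an idea from interference alignment~\cite{KJ,Mot}. See~\cite{Sun} for a recent alignment scheme for generic linear computation without privacy.

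\noindent{\bf Notation:}
We write $[n]=\{1,\dots,n\}$ and $q=p^m$ with $p$ prime. The trace $\Tr:\F_q\to\F_p$ is $\F_p$-linear and onto. For a vector space $F$, we view $F^L$ as the set of arrays with $L$ columns from $F$. Linear maps act on such arrays column by column.

\section{Problem Setting}

We use the model of~\cite{G}, with $N\ge2$ and $2\le P<K\le M$. The $K$ files are the rows of a uniformly random matrix $\mathbf W\in\F_q^{K\times L}$, which every server stores. A public \emph{list} of vectors $v_1,\dots,v_M$ spanning $E=\F_q^K$ defines the messages $W_j=v_j^T\mathbf W$. For $B\subseteq[M]$, let $E_B$ be the span of $\{v_j:j\in B\}$. An invertible change of the files does not affect the problem, so we do not require the list to begin with the unit vectors.

A \emph{demand} is a set $\I\subseteq[M]$ with $|\I|=\dim E_\I=P$. The user draws queries $Q^\I_1,\dots,Q^\I_N$ independently of $\mathbf W$. Server $n$ returns a function $A_n^\I$ of $Q_n^\I$ and $\mathbf W$. Decodability requires
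\begin{equation}\label{eq:dec}
H(W_\I\mid A^\I_{[N]},Q^\I_{[N]})=o(L),
\end{equation}
with entropy in base $q$. By Fano's inequality, a vanishing error probability suffices. Privacy requires that, for each $n$, the distribution of $(Q_n^\I,A_n^\I,\mathbf W)$ be the same for all demands.

Let $D$ be the expected total download in $q$-ary symbols. The rate is $PL/D$, and the capacity $R^\star$ is the supremum of the rates achievable as $L\to\infty$.

\section{Main Results}

Put $J=K-P$, $\ell=\lfloor K/P\rfloor$, and
\[
\R(\gamma)=\frac{1-1/N}{1-\gamma},\qquad 0\le\gamma<1.
\]
Any $K$ independent messages form an MM-PIR instance. As observed in~\cite{G}, the converse of~\cite{BU} therefore gives
\begin{equation}\label{eq:conv}
R^\star\le\R(N^{-\ell})
\end{equation}
for every list and all schemes, linear or not. Appendix~\ref{app:compare} recalls the argument.

Call a list \emph{MDS} if any $K$ of its vectors are linearly independent. Given an MDS list and a demand $\I$, put $V=E_\I$, and let $\B$ be the family of $J$-subsets of $[M]\setminus\I$. For $B\in\B$ we have $E=V\oplus E_B$. Let $\pi_B$ be the projection onto $V$ along $E_B$.

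\begin{definition}\label{def:sep}
Let $2\le r\le p$ be an integer. An MDS list is \emph{$r$-separable} if, for every demand $\I$ and every $j\in[M]\setminus\I$,
\begin{equation}\label{eq:sep}
\sum_{B\in\B:\,j\notin B}c_B\,\pi_B(v_j)\ne0
\end{equation}
whenever the $c_B$ are integers, not all zero, with $|c_B|<r$. The list is \emph{separable} if it is $p$-separable, that is, if the vectors $\pi_B(v_j)$ in~\eqref{eq:sep} are linearly independent over $\F_p$.
\end{definition}

\begin{theorem}[Exact capacity]\label{thm:exact}
Suppose that $P\mid K$ and $N\ge P\binom{M}{K-P}$. For every separable MDS list,
\begin{equation}\label{eq:cap}
R^\star=\frac{1-1/N}{1-N^{-K/P}}.
\end{equation}
\end{theorem}

The scheme is described in Section~\ref{sec:general}. Appendices~\ref{app:dec} and~\ref{app:priv} prove its decodability and privacy.

\begin{remark}[One parity message]
The sum in~\eqref{eq:sep} has $\rho=\binom{M-P-1}{J}$ terms. If $M=K+1$, then $\rho=1$, and $\pi_B(v_j)\neq0$ by the MDS property. Thus every MDS list with $M=K+1$ is separable, over every field. One such list consists of the $K$ files and their sum.
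\end{remark}

For larger $M$, the $\rho$ vectors in~\eqref{eq:sep} outnumber the dimension $P$ of $V$ over $\F_q$. Over $\F_p$, however, $V$ has dimension $Pm$, and independence is typical when $m$ is large.

\begin{theorem}[Random lists]\label{thm:random}
Suppose that $P\mid K$ and $N\ge P\binom{M}{K-P}$. Draw $v_1,\dots,v_M$ independently and uniformly from $\F_q^K$. There is a constant $c_0$, depending only on $M,K,P$, with the following properties.
\begin{enumerate}
\item With probability at least $1-c_0p^{\rho-m}$, the capacity is given by~\eqref{eq:cap}.
\item For every prime power $q$, with probability at least $1-c_0q^{-1/2}$,
\[
\Bigl(1-\frac{c_0}{\ln q}\Bigr)\R(N^{-K/P})\le R^\star\le\R(N^{-K/P}).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Arbitrary lists]\label{thm:all}
Consider any list over any finite field, any $N\ge2$, and any $2\le P<K$. Let $h\le2^M$ be the number of distinct subspaces $E_B$, $B\subseteq[M]$. Then
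\[
\R\Bigl(\frac{N^{-\ell}}{(P+1)h^{\ell+1}}\Bigr)\le R^\star\le\R(N^{-\ell}).
\]
In particular, for fixed $M,K,P$ and $N\to\infty$,
\[
R^\star=1-\frac1N+\Theta\bigl(N^{-\lfloor K/P\rfloor}\bigr).
\]
\end{theorem}

These two theorems are proved in Appendices~\ref{app:random} and~\ref{app:all}.

\begin{remark}[Comparison with earlier rates]\label{rem:compare}
Three rates are given in~\cite{G}: repeated PC, MM-PIR applied to all $M$ messages, and the scheme with sign assignment. If $P\mid K$ and $M>K$, all three are strictly below~\eqref{eq:cap}. If $M\ge P(\ell+1)$, all three are at most $1-1/N+O(N^{-\ell-1})$, so Theorem~\ref{thm:all} improves the order of the gain for every such list. Appendix~\ref{app:compare} verifies both statements.
\end{remark}

\begin{remark}[Scope]
The number of servers required in Theorems~\ref{thm:exact} and~\ref{thm:random} grows with $M$. These theorems confirm the expectation of~\cite{G} while $\binom{M}{K-P}\le N/P$. They do not describe the limit $M\to\infty$ with $N$ fixed.
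\end{remark}

\section{The New MM-PC Scheme Through an Example}

Take $q=2$, $K=4$, $P=2$, $M=5$ and $N=21$. The messages are the files $a,b,c,d$ and their sum $e=a+b+c+d$. The user wants $a$ and $b$. For $y\in\F_2^L$, write $a(y)$ for the inner product of $a$ and $y$, and similarly for the other messages.

\textbf{Step 1: Query Structure.}
Each server receives $5$ queries such as $a(y)$ for each of the five messages, and $50$ queries such as $a(y)+b(y')$ for each of the ten pairs. It also receives $795$ \emph{dense} queries $a(y_1)+b(y_2)+c(y_3)+d(y_4)$. This makes $1320$ queries. To a single server, all their coefficient vectors will appear independent and uniform.

\textbf{Step 2: Classes.}
The user sorts the queries by the interference that remains once $a$ and $b$ are known, as in Table~\ref{tab:classes}. The pairs $cd$, $ce$ and $de$ share a class, because each of them determines all the files together with $a$ and $b$.

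\begin{table}[ht]
\centering
\caption{Classes of queries for the demand $\{a,b\}$.}
\label{tab:classes}
\begin{tabular}{|c|c|c|}
\hline
Class & Query types & Queries per server\\ \hline
empty & $a,\ b,\ ab$ & $60$\\
$c$ & $c,\ ac,\ bc$ & $105$\\
$d$ & $d,\ ad,\ bd$ & $105$\\
$e$ & $e,\ ae,\ be$ & $105$\\
top & $cd,\ ce,\ de$, dense & $945$\\ \hline
\end{tabular}
\end{table}

\textbf{Step 3: Label Assignment.}
For class $c$, the user draws $105$ random interference terms $c(y)$, called \emph{labels}. Each is used once at every server. Since $105=21\cdot5$, each label can be requested alone at exactly one server. At the other servers it is added to a fresh random combination of symbols of $a$ or $b$. Classes $d$ and $e$ are treated in the same way.

For the top class, the user draws $945$ labels $c(y)+d(y')$, and again uses each once at every server. A dense query adds fresh combinations of $a$ and $b$ to its label. A query of type $cd$ equals its label. Queries of types $ce$ and $de$ are also determined by the label:
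\begin{align*}
c(y+y')+e(y')&=c(y)+d(y')+(a+b)(y'),\\
d(y+y')+e(y)&=c(y)+d(y')+(a+b)(y).
\end{align*}
The user arranges that every top label occurs in all three types. The differences then give $(a+b)(y')$ and $(a+b)(y)$.

\textbf{Step 4: Second Labels.}
There are $21\cdot50=1050$ queries of type $cd$ but only $945$ top labels, so $105$ of these queries would be repetitions. This is exactly the number of labels $e(y'')$ in class $e$. The user pairs them off and replaces each repetition by
\[
c(y+y'')+d(y'+y'').
\]
Adding the known symbols $c(y)+d(y')$ and $e(y'')$ gives $(a+b)(y'')$. The server cannot detect the change, because $y$ and $y'$ occur in none of its other queries. In the same way, type $ce$ carries the labels of class $d$, and type $de$ carries those of class $c$.

\textbf{Step 5: Answers.}
The user downloads $21\cdot1320=27720$ bits. One bit is spent on each of the $1260$ labels, which leaves $26460$ equations in $a$ and $b$ alone. We will show that these equations suffice when all counts are scaled up and $2L$ is slightly below the number of equations. The rate tends to $26460/27720=21/22$, which is~\eqref{eq:cap}.

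\section{The New MM-PC Scheme: The General Case}\label{sec:general}

Assume that the list is MDS and $N\ge P\binom MJ$. A single query is a matrix $z\in E^L=\F_q^{K\times L}$, and its answer is
\[
t(z)=\Tr\sum_{k,l}z_{kl}\mathbf W_{kl}\in\F_p .
\]
The map $t$ is additive. If $z\in E_B^L$, then $t(z)$ depends only on the messages indexed by $B$.

\textbf{Step 1: Query Structure.}
Let $S$ be a large integer. Set $\alpha_K=S(N-1)^{J+1}$ and $\alpha_i=0$ for $J<i<K$. For $i=J,J-1,\dots,0$, define
\begin{equation}\label{eq:rec}
\alpha_i=\frac1{N-1}\sum_{l=1}^P\binom Pl\alpha_{i+l}.
\end{equation}
By downward induction, $\alpha_i$ is a positive integer multiple of $(N-1)^i$ for $i\le J$. Put $\nu_j=\sum_{i=0}^j\binom ji\alpha_i$. Vandermonde's identity and~\eqref{eq:rec} give, for $0\le j\le J$,
\begin{equation}\label{eq:nu}
\nu_{j+P}=\sum_{i=0}^j\binom ji\sum_{l=0}^P\binom Pl\alpha_{i+l}=N\nu_j.
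\end{equation}
Finally, let
\[
\alpha_*=\nu_K-\sum_{i=0}^J\binom Mi\alpha_i .
\]
Since $\binom Mi\le\binom MJ\binom Ji$, the sum is at most $\binom MJ\nu_J=\binom MJ\nu_K/N$. The assumption on $N$ therefore gives
\begin{equation}\label{eq:dense}
\alpha_*\ge(1-1/P)\,\nu_K .
\end{equation}

Each server has a fixed sequence of \emph{slots}, and each slot holds one query. For every nonempty $B\subseteq[M]$ with $|B|\le J$, there are $\alpha_{|B|}$ slots of \emph{type} $B$, with \emph{space} $E_B$. There are also $\alpha_*$ \emph{dense} slots, with space $E$. A slot with space $F$ holds a matrix from $F^L$. Each server thus has $\nu_K-\alpha_0$ slots, and nothing so far depends on the demand.

\textbf{Step 2: Classes.}
Fix a demand $\I$, and let
\[
\C=\{C\subseteq[M]\setminus\I:1\le|C|<J\}.
\]
A slot of type $B$ belongs to the \emph{empty class} if $B\subseteq\I$, and to \emph{class $C$} if $B\setminus\I=C\in\C$. The remaining slots are the dense ones and those with types in $\B$. They form the \emph{top class}. Let $\beta$ be the number of top slots per server.

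\begin{lemma}[Slot counts]\label{lem:count}
Each server has $(N-1)\alpha_0$ slots in the empty class and $N\alpha_{|C|}$ slots in class $C$. Moreover, for every $B\in\B$,
\begin{equation}\label{eq:key}
N\alpha_J=\beta+\sum_{C\in\C:\,C\not\subseteq B}N\alpha_{|C|}.
\end{equation}
\end{lemma}

\begin{proof}
Recall that $\alpha_i=0$ for $J<i<K$. The empty class therefore has $\sum_{l=1}^P\binom Pl\alpha_l$ slots, and class $C$ has $\sum_{l=0}^P\binom Pl\alpha_{|C|+l}$ slots. The first claim follows from~\eqref{eq:rec}. Counting all slots of one server now gives
\begin{equation}\label{eq:total}
\nu_K=N\alpha_0+\sum_{C\in\C}N\alpha_{|C|}+\beta .
\end{equation}
On the other hand, writing $\nu_J$ as a sum over the subsets of $B$,
\[
\nu_K=N\nu_J=N\alpha_0+\sum_{C\in\C:\,C\subseteq B}N\alpha_{|C|}+N\alpha_J .
\]
Subtracting the two identities proves~\eqref{eq:key}.
\end{proof}

\textbf{Step 3: Label Assignment.}
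Every class except the empty one has its own set of labels. Each label is used once at every server.

For $C\in\C$, put $i=|C|$. The labels of class $C$ are the residues modulo $N\alpha_i$. Number the slots of this class from $0$, starting with those of type $C$. Slot $s$ at server $n$ gets the label $s+(n-1)\alpha_i$. Over all servers, each label then occurs in exactly one slot of type $C$.

The top labels are the residues modulo $\beta$. Number the top slots from $0$ so that each type $B\in\B$ occupies an interval $o_B,\dots,o_B+\alpha_J-1$. Slot $s$ at server $n$ gets the label $s+(n-1)\alpha_J$. Listed server by server, the $N\alpha_J$ slots of type $B$ then have the consecutive labels $o_B,o_B+1,\dots$ modulo $\beta$.

\textbf{Step 4: Second Labels.}
Fix $B\in\B$. By~\eqref{eq:key}, there are at least $\beta$ slots of type $B$ in total. Call the first $\beta$ of them \emph{plain}. They contain every top label exactly once. By~\eqref{eq:key} again, the other slots of type $B$ are exactly as many as the labels of all classes $C\not\subseteq B$. Match these two sets in any fixed way, and call the label matched to a slot its \emph{second label}.

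\textbf{Step 5: Queries and Answers.}
A bar denotes the image in $\bar E=E/V$, where $V=E_\I$. For each label $\tau$, the user draws an independent array $x_\tau$. It is uniform on $\bar E_C^L$ if $\tau$ belongs to class $C$, and uniform on $\bar E^L$ if $\tau$ is a top label. The \emph{target} of a slot is
\begin{itemize}
\item $0$, if the slot is in the empty class;
\item $x_\tau$, if it has label $\tau$ and no second label;
\item $x_\tau+x_\sigma$, if it has label $\tau$ and second label $\sigma$.
\end{itemize}
For a slot with space $F$, the user draws $z$ uniformly among the matrices in $F^L$ whose image $\bar z$ equals the target. These draws are independent given the arrays $x_\tau$. Each server receives its matrices in the fixed order of Step~1, without classes or labels, and returns $t(z)$ for each of them.

\textbf{Decodability and rate.}
By~\eqref{eq:total}, there are $\nu_K-N\alpha_0$ labels. One answer per label is spent on cancelling interference. The number of remaining answers is
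\begin{equation}\label{eq:T}
T=N(\nu_K-\alpha_0)-(\nu_K-N\alpha_0)=(N-1)\nu_K .
\end{equation}
Appendix~\ref{app:dec} shows that, for a separable list, the rate tends to
\begin{equation}\label{eq:rate}
\frac{T}{N(\nu_K-\alpha_0)}=\R(\alpha_0/\nu_K)
\end{equation}
as $S\to\infty$. If $P\mid K$, then~\eqref{eq:nu} gives $\nu_K=N^{K/P}\alpha_0$, so this rate meets~\eqref{eq:conv}. Divisibility is used only here. For any $P\le K/2$, the value~\eqref{eq:rate} is the rate achieved in~\cite[Thm.~2]{BU} for $K$ independent files.

\textbf{Privacy.}
Each server sees independent matrices, each uniform on $F^L$ for the space $F$ of its slot. This is proved in Appendix~\ref{app:priv}.

\section{Conclusion}

For separable MDS lists with $P\mid K$ and $N\ge P\binom{M}{K-P}$, privately computing $P$ linear combinations has the same capacity as privately retrieving $P$ files. In this regime the factor of $2$ in~\cite{G} becomes $1$, and no converse specific to MM-PC can improve on the MM-PIR bound. For every list, that bound gives the correct order in $N$ of the gain over $1-1/N$.

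We have not shown that the conditions on $N$ and on the list are necessary. Our results do not determine the exact capacity for few servers, for non-separable lists, or for $P\nmid K$.

\appendices

\section{Proof of Decodability and Rate Calculation}\label{app:dec}

We first prove a decoding lemma that serves all three theorems. Knowing $W_\I$ is equivalent to knowing the $\F_q$-linear functional $z\mapsto\sum_{k,l}z_{kl}\mathbf W_{kl}$ on $V^L$. Two different candidates for $W_\I$ thus differ by a nonzero linear functional $w$ on $V^L$.

Call $w$ \emph{full} if it is nonzero on $F^L$ for every nonzero subspace $F\subseteq V$. There are $q^{PL}$ functionals in all. A functional that is not full vanishes on $(\F_qv)^L$ for some nonzero $v\in V$, so at most $q^{P+(P-1)L}$ are not full.

\begin{lemma}\label{lem:dec}
Let $2\le r\le p$. Suppose that the user forms at least $T$ matrices $u_j\in V^L$, each a signed sum of at most three queried matrices. Assume the following for every fixed nonzero functional $w$.
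\begin{enumerate}
\item[(a)] If $w$ is full, then $\sum_jc_j\Tr w(u_j)$ is uniform on $\F_p$ for every nonzero integer vector $(c_j)$ with all $|c_j|<r$.
\item[(b)] At least $(1-1/P)T$ of the variables $\Tr w(u_j)$ are mutually independent and uniform on $\F_p$.
\end{enumerate}
Then $W_\I$ can be decoded with error probability at most
\begin{equation}\label{eq:err}
\varepsilon+q^P\varepsilon^{1-1/P},\qquad\varepsilon=q^{PL}\eta^T,
\end{equation}
in each of the following two cases.
\begin{enumerate}
\item[(i)] $r=p$, the servers return $t(z)$, and $\eta=1/p$.
\item[(ii)] $r\ge3$, the servers return only $\lfloor12r\,t(z)/p\rfloor$ with $t(z)$ read in $\{0,\dots,p-1\}$, and $\eta=2/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), the user knows every $t(u_j)$ and keeps the candidates that agree with these values. A candidate differing from the truth by $w$ survives only if $\Tr w(u_j)=0$ for all $j$. If $w$ is full, then by (a) every nontrivial linear combination of these variables is uniform. They are therefore jointly uniform, and the candidate survives with probability at most $\eta^T$. For any other nonzero $w$, (b) bounds the probability by $\eta^{(1-1/P)T}$. A union bound gives~\eqref{eq:err}.

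In case (ii), each answer locates $t(z)/p$ in an arc of $\mathbb R/\mathbb Z$ of length $1/(12r)$. Each $t(u_j)/p$ thus lies in a known arc of length at most $1/(4r)$. The user keeps the candidates consistent with these arcs. A candidate differing by $w$ survives only if every $\Tr w(u_j)/p$ is within $1/(4r)$ of an integer. Consider the scaled Fej\'er kernel
\[
\Phi(\theta)=\frac2{r^2}\Bigl|\sum_{k=0}^{r-1}e^{2\pi\mathrm ik\theta}\Bigr|^2\ge0 .
\]
If $|\theta|\le1/(4r)$, a common rotation puts the arguments of all summands in $[-\pi/4,\pi/4]$, so $\Phi(\theta)\ge1$. The survival probability is therefore at most
\[
\mathbb E\prod_j\Phi\bigl(\Tr w(u_j)/p\bigr).
\]
The function $\Phi$ is a trigonometric polynomial with constant term $2/r$, and its frequencies are smaller than $r$ in absolute value. Expand the product. If $w$ is full, (a) shows that every nonconstant term has mean zero, so the expectation is at most $\eta^T$. For other nonzero $w$, take the product only over the variables in (b). Since $r\le p$, the same expansion gives at most $\eta^{(1-1/P)T}$. The union bound again gives~\eqref{eq:err}.
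\end{proof}

In our schemes, $T$ and the total number $G$ of queries are proportional to $S$ and do not depend on $L$. Choose
\[
L=\Bigl\lfloor\frac{(T-\sqrt T)\log_q(1/\eta)}P\Bigr\rfloor .
\]
Then $\varepsilon\le\eta^{\sqrt T}$, and the error probability vanishes as $S\to\infty$. An answer costs $\log_qp$ symbols in case (i) and $\log_q(12r)$ symbols in case (ii). The limiting rates are, respectively,
\begin{equation}\label{eq:rates}
\frac TG\qquad\text{and}\qquad\frac TG\cdot\frac{\ln(r/2)}{\ln(12r)} .
\end{equation}

\begin{lemma}\label{lem:hyp}
For an $r$-separable MDS list, the scheme of Section~\ref{sec:general} satisfies the hypotheses of Lemma~\ref{lem:dec} with $T=(N-1)\nu_K$.
\end{lemma}

\begin{proof}
For $C\in\C\cup\B$, the MDS property gives $E_C\cap V=0$. Let $\lambda_C:\bar E_C\to E_C$ be the inverse of the quotient map. A slot of type $C$ with target $x$ holds exactly $\lambda_C(x)$, and we call such slots \emph{rigid}. Every other slot is dense or has a type that meets $\I$. Its space $F$ satisfies $F\cap V\ne0$, and we call it \emph{free}.

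Fix $B_0\in\B$. Put $C(\tau)=C$ for a label $\tau$ of class $C$, and $C(\tau)=B_0$ for a top label. In both cases $x_\tau$ is uniform on $\bar E_{C(\tau)}^L$. Exactly one slot has type $C(\tau)$, label $\tau$ and no second label. This is the \emph{reference slot} of $\tau$, and it holds $\lambda_{C(\tau)}(x_\tau)$. We form one matrix in $V^L$ from each slot that is not a reference.

\emph{Free slots.} For a free slot with query $z$ and label $\tau$, take $u=z-\lambda_{C(\tau)}(x_\tau)$. In the empty class, take $u=z$. Given all the $x_\tau$, these matrices are independent, and each is uniform on a coset of $(F\cap V)^L$ in $V^L$.

\emph{Rigid slots.} The rigid slots other than references correspond bijectively to the pairs $(\tau,B)$ with $B\in\B$ and $C(\tau)\not\subseteq B$. If $\tau$ is a top label, the corresponding slot is the plain slot of type $B$ with label $\tau$, and it holds $\lambda_B(x_\tau)$. Otherwise it is the slot of type $B$ with second label $\tau$. This slot holds $\lambda_B(x_{\tau'}+x_\tau)$ for some top label $\tau'$, and a plain slot holds $\lambda_B(x_{\tau'})$. In either case,
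\[
u_{\tau,B}=(\lambda_B-\lambda_{C(\tau)})(x_\tau)\in V^L
\]
is a signed sum of at most three queries.

By~\eqref{eq:T}, we have formed $T$ matrices. Those from the $N\alpha_*$ dense slots are independent and uniform on $V^L$. By~\eqref{eq:dense}, $N\alpha_*\ge(1-1/P)T$. This proves (b).

For (a), let $w$ be full and let $(c_j)$ be as in Lemma~\ref{lem:dec}. Suppose first that a free slot has a nonzero coefficient. This coefficient is nonzero modulo $p$. Condition on all the $x_\tau$ and on the queries in all other slots. Since $w$ is nonzero on $(F\cap V)^L$, the term of this slot is uniform while the other terms are fixed. The sum is therefore uniform.

Otherwise only rigid slots contribute. Choose $(\tau,B_1)$ with $c_{\tau,B_1}\ne0$, and condition on all $x_\sigma$ with $\sigma\ne\tau$. The sum is then a constant plus $\Tr w(\delta(x_\tau))$, where
\[
\delta=\sum_{B\in\B:\,C(\tau)\not\subseteq B}c_{\tau,B}\,(\lambda_B-\lambda_{C(\tau)})
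\]
is an $\F_q$-linear map from $\bar E_{C(\tau)}$ to $V$. Pick $j\in C(\tau)\setminus B_1$. We have $\lambda_{C(\tau)}(\bar v_j)=v_j$ and $\lambda_B(\bar v_j)=v_j-\pi_B(v_j)$. Also, $\pi_B(v_j)=0$ if $j\in B$. Hence
\[
\delta(\bar v_j)=-\sum_{B\in\B:\,j\notin B}c_{\tau,B}\,\pi_B(v_j),
\]
which is nonzero by~\eqref{eq:sep}. So $\delta(x_\tau)$ is uniform on $(\operatorname{im}\delta)^L$ with $\operatorname{im}\delta\ne0$. As $w$ is full, $\Tr w(\delta(x_\tau))$ is uniform. This proves (a).
\end{proof}

For a separable list, case (i) applies with $G=N(\nu_K-\alpha_0)$, and~\eqref{eq:rates} gives~\eqref{eq:rate}. Together with~\eqref{eq:conv} and the privacy proof below, this proves Theorem~\ref{thm:exact}.

\section{Proof of Privacy}\label{app:priv}

Fix a demand and a server. Each label is the first label of exactly one slot at this server. The targets in the classes $C\in\C$ are therefore distinct arrays $x_\sigma$, which are independent and uniform.

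Condition on these arrays. All second labels belong to classes in $\C$, so each top target is now $x_\tau$ plus a constant, with a different top label $\tau$ for each slot. The top targets are thus independent and uniform on $\bar E^L$, whatever the conditioning.

It follows that all targets at this server are independent, and that the target of a slot with space $F$ is uniform on $\bar F^L$. A uniform preimage of a uniform element under the linear surjection $F^L\to\bar F^L$ is uniform on $F^L$. The queries at this server are therefore independent and uniform on the spaces fixed in Step~1.

This distribution does not depend on the demand. The queries are independent of $\mathbf W$, and the answer is a fixed function of the query and $\mathbf W$. The privacy constraint follows, for both exact and quantized answers. \hfill$\square$

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

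We use two standard facts. A nonzero polynomial of total degree $d$ vanishes at a uniform point over $\F_q$ with probability at most $d/q$~\cite{Sch}. The determinant of a square matrix of distinct indeterminates is irreducible over every field.

By the first fact, the list fails to be MDS with probability at most $K\binom MK/q$. Now fix a $P$-set $\I$, indices $i\in\I$ and $j\notin\I$, and a nonzero vector $(c_B)\in\F_p^\rho$ indexed by the sets $B\in\B$ with $j\notin B$. Let $\Delta_B$ be the determinant with columns $v_k$, $k\in\I\cup B$. Let $\Delta'_B$ be obtained from it by replacing $v_i$ with $v_j$.

For an MDS list, Cramer's rule shows that the coefficient of $v_i$ in $\pi_B(v_j)$ is $\Delta'_B/\Delta_B$. If the sum in~\eqref{eq:sep} vanishes, then so does
\[
\Psi=\sum_Bc_B\,\Delta'_B\prod_{B'\ne B}\Delta_{B'} .
\]
View $\Psi$ as a polynomial of degree at most $K\rho$ in the entries of the list, and choose $B_1$ with $c_{B_1}\neq0$. The irreducible polynomial $\Delta_{B_1}$ divides every term with $B\ne B_1$. It does not divide the term with $B=B_1$, whose factors are determinants on other sets of columns. Hence $\Psi\ne0$, and $\Psi$ vanishes with probability at most $K\rho/q$.

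The integer vectors with $|c_B|<r$ take at most $\min(p,2r)^\rho$ values modulo $p$. By a union bound, the list fails to be an $r$-separable MDS list with probability at most
\begin{equation}\label{eq:prob}
\frac Kq\left[\binom MK+M\binom MP\rho\,\min(p,2r)^\rho\right].
\end{equation}
Taking $r=p$ and applying Theorem~\ref{thm:exact} proves the first part.

For the second part, let $r_0=\lfloor q^{1/(2\rho+2)}\rfloor$. By increasing $c_0$, we may assume that $r_0\ge3$. If $p\le r_0$, then $p^{\rho-m}\le q^{-1/2}$ and the first part applies. Otherwise take $r=r_0$, so that~\eqref{eq:prob} is $O(q^{-1/2})$. For an $r$-separable list, Lemma~\ref{lem:hyp} and case (ii) of Lemma~\ref{lem:dec} give the rate $\R(N^{-K/P})$ multiplied by
\[
\frac{\ln(r/2)}{\ln(12r)}=1-\frac{\ln24}{\ln(12r)}=1-O\Bigl(\frac1{\ln q}\Bigr).
\]
The implied constants depend only on $M,K,P$. The upper bound is~\eqref{eq:conv}. \hfill$\square$

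\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

The upper bound is~\eqref{eq:conv}. For the lower bound, we use so few rigid slots that no label occurs in two of them. Separability and second labels are then unnecessary.

Call the $h$ subspaces $E_B$ \emph{flats}. They include $0$ and $E$, and a sum of flats is a flat. Put
\[
\alpha(F)=\begin{cases}S(Nh)^{\lfloor\dim F/P\rfloor},&F\ne E,\\ SPh(Nh)^\ell,&F=E,\end{cases}
\]
and let $\nu=\sum_F\alpha(F)$. The flats other than $E$ contribute at most $Sh(Nh)^\ell$ to this sum. Hence
\begin{equation}\label{eq:flat}
\nu\le S(P+1)h(Nh)^\ell,\qquad\alpha(E)\ge(1-1/P)\nu .
\end{equation}
Each server has $\alpha(F)$ slots with space $F$ for every nonzero flat $F$. Since $\alpha(0)=S$, the total number of queries is $G=N(\nu-S)$.

Fix a demand, and let $V=E_\I$. A slot with space $F$ has \emph{class} $U=F+V$. It is \emph{rigid} if $F\cap V=0$, and \emph{dense} if $F=E$. Let $\beta(U)$ be the sum of $\alpha(F)$ over all flats $F$ with $F+V=U$.

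Consider a class $U\ne V$, and let $g(U)$ be its number of rigid slots per server. Their spaces have dimension $\dim U-P$, and the flat $U$ itself belongs to the class. Therefore
\[
Ng(U)\le Nh\cdot S(Nh)^{\lfloor\dim U/P\rfloor-1}\le\alpha(U)\le\beta(U).
\]
The labels of this class are the residues modulo $\beta(U)$. Number its slots from $0$, starting with the rigid ones, and give slot $s$ at server $n$ the label $s+(n-1)g(U)$. Each label occurs once per server, and in at most one rigid slot overall.

For each label $\tau$ of class $U$, draw an independent uniform target $x_\tau\in(U/V)^L$. Slots of class $V$ have target $0$. Draw the queries as uniform preimages of the targets, as in Step~5. The targets at each server are independent and uniform, so privacy follows as in Appendix~\ref{app:priv}.

For each label, choose one of its $N$ slots as the reference. Choose the rigid slot if there is one, and otherwise a slot that is not dense if there is one. From every other slot with this label, form the difference of its query and the reference query. From each slot of class $V$, take the query itself. All these matrices lie in $V^L$, and their number is
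\[
N(\nu-S)-(\nu-\beta(V))\ge(N-1)\nu=:T,
\]
because $\beta(V)\ge\alpha(V)\ge NS$.

Condition on the targets and the reference queries. The matrices are then independent, and each is uniform on a coset of $(F\cap V)^L$ with $F\cap V\ne0$. This proves condition (a) of Lemma~\ref{lem:dec} with $r=p$.

A reference is dense only if all $N$ slots with its label are dense. Thus at least $(N-1)\alpha(E)$ dense slots are not references. Their matrices are independent and uniform on $V^L$, so~\eqref{eq:flat} gives condition (b).

By~\eqref{eq:rates}, the rate $T/G=\R(S/\nu)$ is achievable. The first inequality in~\eqref{eq:flat} completes the proof. \hfill$\square$

\section{The Upper Bound and Proof of Remark~\ref{rem:compare}}\label{app:compare}

We recall the argument of~\cite{SJpir,BU} for~\eqref{eq:conv}, to show that it allows the $o(L)$ term in~\eqref{eq:dec}. Choose disjoint demands $\I_1,\dots,\I_\ell$ whose messages are jointly independent. Put $X_j=(W_{\I_1},\dots,W_{\I_j})$, with $X_0$ empty, and
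\[
H_j=H\bigl(A^{\I_j}_{[N]}\mid Q^{\I_j}_{[N]},X_{j-1}\bigr).
\]
By decodability, for every $n$,
\[
H_j\ge PL-o(L)+H\bigl(A_n^{\I_j}\mid Q_n^{\I_j},X_j\bigr).
\]
For $j<\ell$, privacy lets us replace the superscript $\I_j$ by $\I_{j+1}$ in the last term. Averaging over $n$ then gives $H_j\ge PL-o(L)+H_{j+1}/N$. Hence $D\ge H_1\ge PL\sum_{j=0}^{\ell-1}N^{-j}-o(L)$, which is~\eqref{eq:conv}.

We now bound the three rates of~\cite{G} for $M>K$.

\emph{Repeated PC.} The rate is
\[
\R(N^{-K})\bigl(1+(P-1)N^{1-M}\bigr)\le\R(PN^{-K}).
\]
We have $K\ge\ell+1$. If $P\mid K$, then $N^{K-K/P}\ge2^{2P-2}>P$, so $PN^{-K}<N^{-K/P}$.

\emph{MM-PIR on $M$ messages.} The rate is at most $\R(N^{-\lfloor M/P\rfloor})$, by~\eqref{eq:conv} for $M$ independent files. For $P\le M/2$, \cite[Thm.~2]{BU} gives the sharper statement that the reciprocal of the rate is at least
\[
\sum_{j=0}^{\lfloor M/P\rfloor-1}N^{-j}+\Bigl(\frac MP-\Bigl\lfloor\frac MP\Bigr\rfloor\Bigr)N^{-\lfloor M/P\rfloor}.
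\]
This expression is strictly increasing in $M$. If $P\mid K$, its value at $M=K$ is the reciprocal of~\eqref{eq:cap}.

\emph{Sign assignment.} The rate $R_2$ of~\cite[Thm.~3]{G} satisfies
\[
\frac1{R_2}=1+\frac{\sum_{i\ge1}a_i\bigl[\binom{M-P}i-\binom{M-K}i\bigr]}{P\sum_{i\ge1}a_i\binom{M-P}{i-1}} .
\]
Its stage numbers $a_i\ge0$ obey the recursion~\eqref{eq:rec} for $1\le i\le M-P$ and vanish for $i>M-P+1$. In particular, $Pa_{i+1}\le(N-1)a_i$ for all $i\ge1$. Put $f_j=\sum_{i\ge1}a_i\binom j{i-1}$ and $\theta=P/(P+N-1)$. Pascal's rule gives $f_{j+1}\le f_j/\theta$, and it shows that the numerator above is $\sum_{j=M-K}^{M-P-1}f_j$. Therefore
\[
\frac1{R_2}\ge1+\frac{\theta+\dots+\theta^J}P=\frac1{\R(\theta^J/N)} .
\]
Bernoulli's inequality gives $\theta^P<1/N$, so $\theta^J/N<N^{-K/P}$. Also $\theta^J/N=O(N^{-J-1})$ and $J\ge\ell$.

These three bounds prove both statements of Remark~\ref{rem:compare}. \hfill$\square$

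\end{document}
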